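# The multi-terminal vertex separator problem: Approximating and closing the integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-terminal vertex separator problem, or node multiway cut problem, asks for a minimum weight set of nonterminal vertices meeting all paths between distinct terminals. Let $n$ be the number of nonterminal vertices, $\tau$ the optimum, and $\tau^*$ the value of the terminal path relaxation. We study the gap $\tau-\tau^*$. We give a polynomial reduction to weighted vertex cover that increases this gap by at most a constant factor, for any number of terminals. Consequently, approximating the gap is equivalent to approximating Min 2CNF Deletion, up to a constant factor and a polynomial change of size. In particular, a separator of weight at most $\tau^*+O(\sqrt{\log n})(\tau-\tau^*)$ can be found in randomized polynomial time.

We then compare two known formulations. The double index formulation, with one polynomially separable family of Chvátal–Gomory cuts, closes a fraction $\Omega(1/\log n)$ of the gap of every instance, and this order is tight for that family. In contrast, on some three-terminal instances where this relaxation is exact, $\rho$ rounds of all Chvátal–Gomory cuts on the natural formulation close only a fraction $O(\rho n^{-1/4})$.

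*Keywords:* Vertex separator problem, Multiway cut, Integrality gap, Approximation algorithm, Chvátal–Gomory cut, Extended formulation

## 1. Introduction

Consider a simple graph $G=(V\cup T,E)$, where $T$ is a set of $k\ge2$ pairwise nonadjacent *terminals* and each of the $n\ge 2$ vertices of $V$ has a rational weight $w_v\ge0$. A *terminal path* is the set of internal vertices of a path that joins two different terminals and contains no other terminal. A *separator* is a subset of $V$ meeting every terminal path. The *multi-terminal vertex separator problem* (MTVSP) asks for a separator of minimum weight $\tau$. Let $\tau^*$ be the value of the linear relaxation of this covering problem. We call $\tau-\tau^*$ the *gap*. It is the quantity that cutting planes and branching have to remove.

In [7], Cornaz, Magnouche, Mahjoub and Martin introduce a double index formulation and a natural formulation for the MTVSP. They select the second, strengthen it by several families of inequalities, and observe that these often close the whole gap. They ask when such inequalities suffice, and how an extended formulation would compare. Other extended formulations are studied in [17]. In [19], Naves and Jost characterize the graphs whose gap is zero for all weights.

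In [10], Garg, Vazirani and Yannakakis give a $(2-2/k)$-approximation algorithm. This ratio is optimal under the Unique Games Conjecture [9], but it says little when $\tau$ is close to $\tau^*$. For unit weights, Cygan et al. [8] solve the MTVSP in time $4^{\tau-\tau^*}n^{O(1)}$; see also [14]. They show that the problem measured above $\tau^*$ contains *Min 2CNF Deletion*, which asks for a truth assignment minimizing the weight of the violated clauses of a 2CNF formula. For that problem, Agarwal et al. [1] give an $O(\sqrt{\log n})$-approximation algorithm. To our knowledge, no polylogarithmic approximation of the gap of the MTVSP has been published, even for three terminals.

In this paper we prove three results.

1. The MTVSP reduces to weighted vertex cover with a constant loss in the gap (Theorem 3.1). Approximating its gap is therefore equivalent to approximating Min 2CNF Deletion, up to a constant factor and a polynomial change of size (Theorem 4.1). This gives a randomized $O(\sqrt{\log n})$-approximation of the gap for every $k$.
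2. The double index formulation with odd cycle inequalities always closes a fraction $\Omega(1/\log n)$ of the gap. On some instances it closes only $O(1/\log n)$ (Theorem 5.1).
3. The natural formulation has no such guarantee. On some three-terminal instances where the preceding relaxation is exact, it needs $\Omega(n^{1/4})$ rounds of Chvátal–Gomory cuts to close a constant fraction of the gap (Theorem 5.2).

The main difficulty is that a vertex may join any of the $k$ terminals, whereas a 2CNF variable has two values. We show that, at a cost proportional to the gap, every vertex can be restricted to two terminals. The proof uses threshold rounding, as in [4,10], and an approximate form of the persistency property of [8,13,20]. We make no attempt to optimize constants.

Section 2 recalls the formulations and Section 3 gives the reduction. Section 4 treats approximation, Section 5 treats cutting planes, and Section 6 concludes.

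We write $x(A)=\sum_{v\in A}x_v$, and $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$. The symbol $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

## 2. Formulations

### 2.1. Natural formulation

Let $\Gamma$ be the set of terminal paths, and let
$$Q=\{x\in[0,1]^V:\ x(P)\ge1\ \text{ for all }P\in\Gamma\}.$$
The integer points of $Q$ are the incidence vectors of the separators, and $\tau^*=\min\{wx:x\in Q\}$. The upper bounds do not affect this minimum. By duality, there are numbers $f_P\ge 0$ of sum $\tau^*$ such that $\sigma_v=w_v-\sum_{P\ni v}f_P\ge0$ for all $v$. The *excess* of any $x\in\mathbb R^V$ is thus
$$e(x):=wx-\tau^*=\sum_{v\in V}\sigma_vx_v+\sum_{P\in\Gamma}f_P\,(x(P)-1).\tag{1}$$

### 2.2. Double index formulation

For $A\subseteq T$, write $y(v,A)=\sum_{t\in A}y_{vt}$. The relaxation $Q^1$ of the double index formulation of [7] consists of the vectors $y\in\mathbb R_+^{(V\cup T)\times T}$ such that
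$$y_{tt}=1,\qquad y(v,T)\le1,\qquad y_{ut}+y(v,T\setminus\{t\})\le1\tag{2}$$
for all terminals $t$, all vertices $v$, and all ordered pairs $(u,v)$ with $uv\in E$. Put $x^y_v=1-y(v,T)$, which is zero on terminals. The last inequality of (2) reads
$$y_{ut}\le y_{vt}+x^y_v\qquad(uv\in E).\tag{3}$$
If $R$ is the vertex set of a path from $t$ to $v$, including $v$, then summing (3) along it gives
$$y_{vt}\ge 1-x^y(R).\tag{4}$$
Hence $x^y\in Q$. Every separator is of the form $x^y$ with $y$ integer: assign each remaining component to its terminal, or to any terminal if it has none. Therefore $\tau^1=\min\{wx^y:y\in Q^1\}$ satisfies $\tau^*\le\tau^1\le\tau$.

### 2.3. Odd cycle inequalities

The *conflict graph* has a node $(v,A)$ for every $v\in V$ and every set $A$ of the form $\{t\}$ or $T\setminus\{t\}$. Nodes $(u,A)$ and $(v,A')$ are adjacent if $A\cap A'=\emptyset$ and either $u=v$ or $uv\in E$. One of two such disjoint sets is a singleton, so (2) implies $y(u,A)+y(v,A')\le1$. Each odd cycle $(v_1,A_1),\dots,(v_q,A_q)$ of the conflict graph therefore gives the Chvátal–Gomory cut
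$$\sum_{i=1}^q y(v_i,A_i)\le\frac{q-1}{2}.\tag{5}$$
The conflict graph has at most $2kn$ nodes, so these inequalities can be separated in polynomial time [12, Section 9.1]. Let $\tau^\circ$ be the minimum of $wx^y$ over the points of $Q^1$ satisfying (5). Then $\tau^1\le\tau^\circ\le\tau$, and $\tau^\circ$ can be computed in polynomial time.

### 2.4. Vertex covers

Let $H$ be a graph with node weights $c\ge0$. A *fractional cover* is a vector $z\in[0,1]^{V(H)}$ whose *slacks* $\ell^z_{ab}=z_a+z_b-1$ are nonnegative on all edges $ab$. Let $\kappa$ and $\kappa^*$ be the minimum weights of a vertex cover and of a fractional cover. As in (1), an optimal dual solution gives numbers $m_{ab},\nu_a\ge0$ with
$$cz-\kappa^*=\sum_a\nu_az_a+\sum_{ab}m_{ab}\,\ell^z_{ab}\qquad\text{for all }z.\tag{6}$$
If $c$ is integer, $m$ can be chosen half-integer [22, Chapter 31]. We call $z$ *odd-feasible* if the total slack $\ell^z(O)$ of every odd cycle $O$ is at least 1. Equivalently, $z(O)\ge(|O|+1)/2$.

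## 3. Reduction to the vertex cover problem

### 3.1. Two-sided decompositions

A *two-sided decomposition* of $G$ is a partition of $V\cup T$ into possibly empty sets $U_t,B_t$ $(t\in T)$, $X$ and $W$ such that

- $t\in U_t$ and $N(U_t)\subseteq B_t\cup X$ for every $t\in T$;
- every component $K$ of $G[W]$ has two terminals $s_K\ne t_K$ with $N(K)\subseteq B_{s_K}\cup B_{t_K}\cup X$.

We associate with it a graph $H$ on at most $2n$ nodes. Each $b\in B_t$ gives one node $(b,t)$. Each vertex $v$ of a component $K$ of $G[W]$ gives two nodes, $(v,s_K)$ and $(v,t_K)$. Nodes $(u,s)$ and $(v,t)$ are adjacent if $s\ne t$ and either $u=v$ or $uv\in E$. Node $(v,t)$ has weight $c_{(v,t)}=w_v$.

For a fractional cover $z$ of $H$, define $x^z\in[0,1]^V$ by
$$x^z_v=\begin{cases}0&v\in U_t,\\ 1&v\in X,\\ z_{(v,t)}&v\in B_t,\\ z_{(v,s_K)}+z_{(v,t_K)}-1&v\in K.\end{cases}$$
With $c_0=w(X)-w(W)$, we have $wx^z=cz+c_0$.

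**Lemma 3.1.**

(a) *For every fractional cover $z$, we have $x^z\in Q$. Hence $\kappa^*+c_0\ge\tau^*$, and each vertex cover $C$ gives a separator of weight $c(C)+c_0$.*

(b) *Every $y\in Q^1$ gives a fractional cover $z=z(y)$ with $x^z_b=1-y_{bt}$ for $b\in B_t$ and $x^z_v=x^y_v$ for $v\in W$. It is integer if $y$ is integer, and odd-feasible if $y$ satisfies (5).*

**Proof.** (a) Consider a path between two different terminals that avoids $X$. Give the label $t$ to the vertices of $U_t\cup B_t$. The path has a subpath $a,v_1,\dots,v_j,b$, with $j\ge0$, such that $a$ and $b$ have different labels $s$ and $t$ and all $v_i$ are in $W$. The first condition of a decomposition gives $a\in B_s$ and $b\in B_t$.

If $j\geq 1$, the $v_i$ lie in one component $K$, and $\{s_K,t_K\}=\{s,t\}$. So $H$ contains the $j+1$ edges
$$(a,s)(v_1,t),\quad (v_1,s)(v_2,t),\quad\dots,\quad (v_j,s)(b,t).$$
For $j=0$, this list is the single edge $(a,s)(b,t)$. The sum of their inequalities is $x^z_a+\sum_ix^z_{v_i}+x^z_b\ge1$.

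(b) Send $(b,t)$ to the node $(b,\{t\})$ of the conflict graph, $(v,s_K)$ to $(v,\{s_K\})$, and $(v,t_K)$ to $(v,T\setminus\{s_K\})$. Adjacent nodes of $H$ receive disjoint sets, because a vertex of $B_t$ adjacent to $K$ has $t\in\{s_K,t_K\}$. Thus $H$ is embedded as a subgraph of the conflict graph. Give the node sent to $(v,A)$ the value $1-y(v,A)$. All the assertions follow. ■

### 3.2. Finding a good decomposition

**Theorem 3.1.** *Let $\Delta=\tau^1-\tau^*$. One can compute in polynomial time a two-sided decomposition such that*
$$wx^{z(y)}\le wx^y+1422\,\Delta\qquad\text{for every }y\in Q^1.$$
*In particular, its graph $H$ satisfies $\kappa-\kappa^*\le1423\,(\tau-\tau^*)$.*

**Proof.** Let $\bar y$ be an optimal point of $Q^1$ and let $\bar x=x^{\bar y}$, so that $e(\bar x)=\Delta$. Let $I_{vt}$ be the interval $[\bar y_{vt},\bar y_{vt}+\bar x_v)$. For $\theta\in[\frac12,1)$, put
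$$U_t=\{v\in V\cup T:\bar y_{vt}>\theta\},\qquad \partial_t=\{v\in V:\theta\in I_{vt}\}.$$
Then $t\in U_t$, and $N(U_t)\subseteq\partial_t$ by (3). For $s\neq t$ we have $\bar y_{vs}+\bar y_{vt}+\bar x_v\le1\le2\theta$, so $U_t$ is disjoint from $U_s\cup\partial_s$. It is also disjoint from $\partial_t$.

Let $D$ be the set of vertices lying in at least two sets $\partial_t$. Let $B$ be the set of vertices $b$ lying in exactly one, denoted $\partial_{t(b)}$. Let $W_0$ consist of the vertices in no $U_t$ and no $\partial_t$. Define $p\in\mathbb R^V$ to be $1$ on $D$, $\frac12$ on $B$, and $0$ elsewhere.

**Claim 3.1.** *We have $p\in Q$. Moreover, for $y\in Q^1$, let $x'$ be $0$ on each $U_t$, $1$ on $D$, $1-y_{b,t(b)}$ at $b\in B$, and $x^y$ on $W_0$. Then $e(x')\le e(x^y)+6e(p)$.*

**Proof.** Let $P$ be a terminal path from $s$ to $t$. Let $a$ be its first vertex outside $U_s$, and $b$ its last vertex outside $U_t$. Then $a\in\partial_s$ and $b\in\partial_t$, so $p(P)\ge1$. No vertex up to and including $a$ lies in $U_t$, so $b$ does not precede $a$.

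Write $x=x^y$. We have $x'\le x+2p$. By (1), it remains to prove
$$x'(P)\le x(P)+6\,(p(P)-1).$$
If $p(P)\ge\frac32$, this follows from $2p(P)\le6(p(P)-1)$. Suppose that $p(P)=1$.

If $a=b$, then $a\in D$ and $x'(P)=1\le x(P)$. Otherwise $a,b\in B$, and no other vertex of $P$ is in $B\cup D$. By (4), $x'_a$ is at most the $x$-weight of the part of $P$ ending at $a$. Likewise, $x'_b$ is at most the $x$-weight of the part starting at $b$. Between $a$ and $b$ we have $x'\le x$, and before $a$ and after $b$ we have $x'=0$. Hence $x'(P)\le x(P)$. ■

**Claim 3.2.** *For every $v\in V$, we have $2\int_{1/2}^1p_v\,d\theta\le\bar x_v$.*

**Proof.** Let $\bar y_{vs}\ge\bar y_{vt}$ be the two largest coordinates of $\bar y$ at $v$. If $v\in B$, then $v\in\partial_s$. If $v\in D$, then $v\in\partial_s\cap\partial_t$. So $2p_v\le[\theta\in I_{vs}]+[\theta\in I_{vt}]$.

If $\bar y_{vt}+\bar x_v\le\frac12$, only $I_{vs}$ contributes, and it has length $\bar x_v$. Otherwise, the two contributions total at most
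$$(\bar y_{vs}+\bar x_v-\tfrac12)+(\bar y_{vt}+\bar x_v-\tfrac12)\le\bar x_v.\qquad■$$

Now choose $\theta\in[\frac12,\frac59)$ and $\eta\in[\frac13,\frac7{18})$ uniformly at random. Both intervals have length $\frac1{18}$. Claim 3.2 gives $2\int_{1/2}^1e(p)\,d\theta\le\Delta$. As $e(p)\ge0$ for every $\theta$, we obtain
$$\mathbb E\,e(p)\le9\Delta.\tag{7}$$
Define
$$Y=\{b\in B:\bar y_{b,t(b)}\le\eta\}\ \cup\ \{v\in W_0:\eta\in I_{vt}\text{ for some }t\}.$$

**Claim 3.3.** *The sets $U_t$, $B_t=\partial_t\setminus(D\cup Y)$, $X=D\cup Y$ and $W=W_0\setminus Y$ form a two-sided decomposition.*

**Proof.** Only the second condition needs checking. Let $\Lambda(v)=\{t:\bar y_{vt}>\eta\}$. As $\eta\ge\frac13$, this set has at most two elements.

Let $v\in W$, let $u$ be a neighbor of $v$, and let $t\in\Lambda(u)$. By (3), $\bar y_{vt}+\bar x_v>\eta$. Since $\eta\notin I_{vt}$, we get $t\in\Lambda(v)$. Thus $\Lambda$ is constant on each component $K$ of $G[W]$. Its value on $K$ contains $t$ whenever $K$ has a neighbor $b\in B_t$, because $b\notin Y$ gives $t\in\Lambda(b)$. Take for $\{s_K,t_K\}$ any pair containing this value. ■

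**Claim 3.4.** $\mathbb E\,w(Y)\le1368\,\Delta$.

**Proof.** Call $v\in V$ *tight* if $\bar y_{vs}+\bar y_{vt}+\bar x_v\ge\frac{17}{18}$ for some $s\ne t$, and *loose* otherwise. We first show that a tight vertex $v$ is never in $Y$.

If $v\in W_0$, then $\bar y_{vr}+\bar x_v\le\theta$ for all $r\in T$. Hence $\bar y_{vs}$ and $\bar y_{vt}$ are at least $\frac{17}{18}-\theta>\frac7{18}>\eta$. Every other terminal $r$ then has $\bar y_{vr}+\bar x_v<\frac4{18}<\eta$. So $\eta$ lies in no interval of $v$.

If $v\in B$, we may assume $s\ne t(v)$. Then $\bar y_{vs}+\bar x_v\le\theta$, so $\bar y_{vt}>\eta$. As $\bar y_{v,t(v)}$ is the largest coordinate at $v$, again $v\notin Y$.

Next, every $v$ satisfies $\Pr[v\in B]\le2\,\mathbb E\,p_v\le18\bar x_v$ by Claim 3.2. At most two intervals $I_{vt}$ start above $\frac13$, and the others lie in $[0,\frac13+\bar x_v)$. So $\eta$ lies in one of them with probability at most $54\bar x_v$. Thus $\Pr[v\in Y]\le72\bar x_v$.

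Finally, if $v$ lies on a terminal path $P$ from $s$ to $t$, then (4) gives $\bar y_{vs}+\bar y_{vt}+\bar x_v\ge2-\bar x(P)$. If $v$ is loose, it follows that $\bar x(P)>\frac{19}{18}$, and hence $\bar x(P)\le19(\bar x(P)-1)$. Using $w_v=\sigma_v+\sum_{P\ni v}f_P$ and (1), we get
$$\sum_{v\text{ loose}}w_v\bar x_v\le\sum_v\sigma_v\bar x_v+19\sum_Pf_P(\bar x(P)-1)\le19\Delta.$$
The claim follows, since $72\cdot19=1368$. ■

By (7) and Claim 3.4, some pair $(\theta,\eta)$ satisfies $6e(p)+w(Y)\le1422\Delta$. The sets above change only when $\theta$ or $\eta$ crosses an end of some $I_{vt}$. Such a pair can therefore be found by enumeration in polynomial time.

For $y\in Q^1$, the vector $x^{z(y)}$ agrees outside $Y$ with the vector $x'$ of Claim 3.1. Hence
$$wx^{z(y)}\le wx'+w(Y)\le wx^y+6e(p)+w(Y)\le wx^y+1422\Delta.$$
Taking $y$ integer and optimal gives $\kappa+c_0\le\tau+1422\Delta$. The last assertion follows from $\kappa^*+c_0\ge\tau^*$ and $\Delta\le\tau-\tau^*$. ■

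**Corollary 3.1.** *Let $H$ be the graph of Theorem 3.1, $y\in Q^1$ and $\alpha\ge1$. If a vertex cover $C$ satisfies $c(C)-\kappa^*\le\alpha\,(cz(y)-\kappa^*)$, then the corresponding separator $S$ satisfies*
$$w(S)-\tau^*\le1423\,\alpha\,(wx^y-\tau^*).$$

**Proof.** Let $d=\kappa^*+c_0-\tau^*\ge0$. Add $d$ to the left side of the hypothesis and $\alpha d$ to the right side. This gives $w(S)-\tau^*\le\alpha(wx^{z(y)}-\tau^*)$. Now apply Theorem 3.1 and $\Delta\le wx^y-\tau^*$. ■

## 4. Complexity analysis

An algorithm *approximates the gap within $\alpha$* if it returns a separator $S$ with $w(S)-\tau^*\le\alpha(\tau-\tau^*)$. Part (b) below is a three-terminal form of a known reduction [5,8]. Part (a) is the new direction.

**Theorem 4.1.** *Let $\alpha\ge1$ be a nondecreasing function.*

(a) *If weighted Min 2CNF Deletion on $q$ variables has a polynomial $\alpha(q)$-approximation algorithm, then the gap of the MTVSP can be approximated within $1423\,\alpha(2n)$ in polynomial time, for any number of terminals.*

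(b) *If the gap can be approximated within $\alpha(n)$ in polynomial time for three terminals, then weighted Min 2CNF Deletion with $q$ variables and $q'$ clauses has a polynomial $\alpha(2q+2q')$-approximation algorithm.*

*The same statements hold for randomized algorithms.*

**Proof.** (a) Compute the graph $H$ of Theorem 3.1 and the numbers $m,\nu$ of (6). Take a variable for each node, true when the node is in the cover. Introduce the clauses $\neg a$ of weight $\nu_a$ and $\neg a\vee\neg b$ of weight $m_{ab}$. For each edge $ab$, add the clause $a\vee b$, with weight larger than the total weight of the preceding clauses.

By (6), a vertex cover $C$ violates clauses of total weight exactly $c(C)-\kappa^*$. An assignment that is not a cover costs more than any cover, and can be replaced by the set of all nodes. The given algorithm thus yields a cover with $c(C)-\kappa^*\le\alpha(2n)(\kappa-\kappa^*)$. Apply Corollary 3.1 with an optimal integer $y$, noting that $\kappa\le cz(y)$.

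(b) We may assume that each clause has two literals, possibly equal. Let $\Omega$ be the total clause weight. For each variable, create two adjacent vertices of weight $\Omega$, one for each literal. For each clause, create two adjacent vertices having the weight of the clause, and join each to the vertex of one of its two literals. These pairs form a perfect matching whose edges have ends of equal weight. So the minimum weight $\mu$ of a fractional cover is half the total weight.

An assignment violating weight $\gamma$ gives a cover of weight $\mu+\gamma$. Take the true literals and all clause vertices, except one vertex adjacent to a true literal in each satisfied clause.

Conversely, consider a cover of weight $\mu+\gamma$. If it contains both literals of a variable, then $\gamma\ge\Omega$, and every assignment violates weight at most $\gamma$. Otherwise, make its literals true. Both vertices of each violated clause are in the cover, so the violated weight is again at most $\gamma$.

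Color the positive literals 1 and the negative literals 2. In each clause, color the first vertex 3, and give the second the color in $\{1,2\}$ not used by its literal. This coloring is proper. Add three terminals, each joined to one color class. Every edge between nonterminals is a terminal path, and every terminal path contains such an edge. So the separators are the vertex covers and $\tau^*=\mu$. ■

Agarwal et al. [1] give a randomized polynomial $O(\sqrt{\log q})$-approximation algorithm for Min 2CNF Deletion on $q$ variables. Weights are handled in the standard way, by scaling and repeating clauses. We obtain the following.

**Corollary 4.1.** *For any number of terminals and any nonnegative weights, a randomized polynomial algorithm finds, with high probability, a separator of weight at most*
$$\tau^*+O(\sqrt{\log n})\,(\tau-\tau^*).$$

By Theorem 4.1(b), an improvement in the order of this factor, even for three terminals, would improve the bound of [1]. Under the Unique Games Conjecture, Min 2CNF Deletion is NP-hard to approximate within any constant [15], and hence so is the gap. The preprint [21] announces this hardness unconditionally for Min-UnCut, which is a special case of Min 2CNF Deletion.

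## 5. Polyhedral analysis

### 5.1. Cuts in the double index formulation

We first round odd-feasible covers while preserving every slack up to a logarithmic factor. The proof uses the exponential shifts of Miller, Peng and Xu [18]. A comparable bound for edge bipartization is given in [11].

**Lemma 5.1.** *If $z$ is an odd-feasible fractional cover of a graph $H$ with $h\ge1$ nodes, then*
$$\kappa-\kappa^*\le\big(8+256\ln(10h)\big)(cz-\kappa^*).$$

**Proof.** Isolated nodes may be discarded. Write $\ell=\ell^z$ and $\lambda=4\ln(10h)$. By (6), it suffices to construct a random vertex cover $C$ such that, for all nodes $a$ and edges $ab$,
$$\Pr[a\in C]\le2z_a,\qquad\Pr[a,b\in C]\le(8+64\lambda)\,\ell_{ab}.\tag{8}$$

We proceed in independent rounds $0,1,2,\dots$. Each round uses a threshold $\vartheta>0$ and a function $\varphi$ on the nodes satisfying
$$-2\ell_{ab}\le\varphi_a+\varphi_b\le0\qquad\text{for every edge }ab.\tag{9}$$
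An undecided node $a$ is *rejected* if $\varphi_a>\vartheta$, and *accepted* if $\varphi_a<-\vartheta$. By (9) and induction, after each round all neighbors of rejected nodes are accepted. Once all nodes are decided, the accepted nodes form a cover $C$.

Suppose that both ends of an edge $ab$ are eventually accepted. In the first round deciding one of them, we have $\varphi_b\le\vartheta<-\varphi_a$ or $\varphi_a\le\vartheta<-\varphi_b$. Call a round *bad* for $ab$ if one of these conditions holds. By (9), the bad thresholds have measure at most $4\ell_{ab}$.

In round 0, take $\varphi_a=\frac12-z_a$ and $\vartheta$ uniform in $(0,\frac12)$. Node $a$ is rejected with probability at least $1-2z_a$, which gives the first part of (8). The round is bad for $ab$ with probability at most $8\ell_{ab}$.

In each later round, give every node $u$ an independent exponential variable $\xi_u$ of rate $\lambda$. Let $d_0(u,a)$ and $d_1(u,a)$ be the least $\ell$-lengths of an even and an odd walk from $u$ to $a$. Put
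$$\psi_i(a)=\max_u\big(\xi_u-d_i(u,a)\big),\qquad\psi(a)=\tfrac12\big(\psi_0(a)-\psi_1(a)\big).$$
These numbers are finite, as there is no isolated node. For an edge $ab$ we have $|\psi_i(a)-\psi_{1-i}(b)|\le\ell_{ab}$, so $|\psi(a)+\psi(b)|\le\ell_{ab}$. Take $\varphi_a=\frac12-z_a+\epsilon\psi(a)$, with one uniform random sign $\epsilon$ for all nodes. Take $\vartheta$ uniform in $(0,\frac1{2\lambda})$. Then (9) holds, and the round is bad for $ab$ with probability at most $8\lambda\ell_{ab}$.

Fix $a$, and consider the numbers $\xi_u-\min_id_i(u,a)$. Condition on all the shifts except $\xi_u$. The probability that $u$ has the largest number by a margin of at least $1/\lambda$ is at least $1/\mathrm e$ times the probability that it has the largest number. Summing over $u$, such a margin occurs with probability at least $1/\mathrm e$. Also, all shifts are at most $\frac14$ with probability at least $\frac9{10}$. So both events hold with probability at least $\frac14$.

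Suppose they do, and let $u$ attain the maximum. This maximum is at least $\xi_a\ge0$, so $\min_id_i(u,a)\le\frac14$. Odd-feasibility gives $d_0(u,a)+d_1(u,a)\ge1$, so these two distances differ by at least $\frac12\ge\frac1\lambda$. It follows that $|\psi(a)|\ge\frac1{2\lambda}$. For at least one of the two signs, $|\varphi_a|\ge|\psi(a)|>\vartheta$.

Each later round therefore decides an undecided node with probability at least $\frac18$. The process ends almost surely, and
$$\Pr[a,b\in C]\le8\ell_{ab}+\sum_{i\ge1}\left(\tfrac78\right)^{i-1}8\lambda\ell_{ab}=(8+64\lambda)\ell_{ab}.\qquad■$$

**Theorem 5.1.** *Every instance of the MTVSP satisfies*
$$\tau-\tau^*\le O(\log n)\,(\tau^\circ-\tau^*).$$
*For infinitely many $n$, there is a unit weight instance with $\tau>\tau^*$ and $\tau-\tau^*\ge\Omega(\log n)(\tau^\circ-\tau^*)$.*

**Proof.** Let $y$ attain $\tau^\circ$. By Lemma 3.1(b), $z(y)$ is odd-feasible. Lemma 5.1 and Corollary 3.1 give the first assertion.

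For the second, take a 38-regular graph on $n$ vertices with girth $g=\Omega(\log n)$ and stability number less than $n/3$. Infinitely many such graphs exist [16]. Attach a pendant terminal $t_v$ to each vertex $v$. The separators are the vertex covers, so $\tau\ge2n/3$, while $\tau^*=n/2$ by regularity.

For $v\in V$, set $y_{vt_v}=\frac12-\frac1{2g}$ and $y_{vt}=0$ for $t\neq t_v$. This defines a point of $Q^1$. Inequality (5) holds if one of its terms is zero, since every term is at most $\frac12$. Otherwise $t_{v_i}\in A_i$ for all $i$, so consecutive vertices $v_i$ are distinct. They form an odd closed walk, whence $q\ge g$ and (5) holds again. Thus $\tau^\circ-\tau^*\le n/(2g)$, whereas $\tau-\tau^*\ge n/6$. ■

### 5.2. Cuts in the natural formulation

Let $Q^{(0)}=Q$. Let $Q^{(\rho)}$ be the set of points satisfying $\pi x\ge\lceil\beta\rceil$ whenever $\pi$ is integer and $\pi x\ge\beta$ is valid for $Q^{(\rho-1)}$.

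With three terminals, the star tree, clique star, terminal tree and terminal cycle inequalities of [7] are all valid for $Q^{(1)}$. Those that use all three terminals are obtained by adding three path inequalities, dividing by two and rounding up.

We show that even many rounds can achieve very little. The final induction follows the general method of [6]. That cuts can gain strength in an extended formulation is also studied in [3].

**Lemma 5.2.** *If $c$ is integer and $\kappa>\kappa^*$, then $H$ has an odd cycle $O$ such that $\ell^z(O)\le16\,(cz-\kappa^*)$ for every fractional cover $z$.*

**Proof.** Take $m$ half-integer in (6). Consider the clauses $a\vee b$ for all edges $ab$, $\neg a\vee\neg b$ for $m_{ab}>0$, and $\neg a$ for $\nu_a>0$. A satisfying assignment would be a cover of weight $\kappa^*$, so there is none. By [2], the implication digraph has, for some node $a_0$, a simple path from $\neg a_0$ to $a_0$ and a simple path back.

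Its arcs have three types: $\neg a\to b$ for an edge $ab$, $a\to\neg b$ for $m_{ab}>0$, and $a\to\neg a$ for $\nu_a>0$. Given an optimal fractional cover $z^*$, assign the values $z^*_a$ and $1-z^*_a$ to the literals $a$ and $\neg a$. By (6), these values do not decrease along arcs, and they increase strictly along arcs of the third type. The closed walk formed by our two paths therefore uses only the first two types, alternately.

It projects onto an even closed walk of $H$ made of two odd closed walks. Let $O$ be an odd cycle in one of them.

For any fractional cover $z$, the steps of the first type and those of the second type have the same total slack. Indeed, each total is the sum of $z$ along the walk minus half the number of steps. An edge $ab$ is used at most four times as a step of the second type, and then $m_{ab}\ge\frac12$. The walk thus has total slack at most $16\sum m_{ab}\ell^z_{ab}\le16(cz-\kappa^*)$. ■

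**Theorem 5.2.** *For every integer $M\ge2$, there is a unit weight instance with three terminals and $n=\Theta(M^4)$ such that*
$$\tau^\circ=\tau=\tau^*+\frac M2\qquad\text{and}\qquad\min\{x(V):x\in Q^{(\rho)}\}\le\tau^*+256\rho\quad\text{for all }\rho\ge0.$$

**Proof.** Let $J=2M^3$. Take vertices $v_{j,i}$ for $0\le j\le M$ and $1\le i\le J$. Those with a given $j$ form the *layer* $L_j$, and those with a given $i$ form a *column*. For $1\le j\le M$, add

- the edges $v_{j-1,i}v_{j,i}$ $(i\le J)$ and $v_{j-1,i}v_{j,i+1}$ $(i<J)$, regarded as *arcs* from $L_{j-1}$ to $L_j$;
- a path $v_{j,1},u_j,u'_j,u''_j,v_{j-1,J}$ with three new vertices.

Join a terminal $s$ to $L_0$ and all $u_j$. Join a terminal $t$ to $L_M$ and all $u''_j$. Join a terminal $r$ to all $u'_j$.

We use the two-sided decomposition in which the sets $U$ are the single terminals, the sets $B$ are their neighborhoods, $X=\emptyset$, and $W=L_1\cup\dots\cup L_{M-1}$. Each component $K$ has $s_K=s$ and $t_K=t$. The nodes of $H$ are partitioned into $M$ cycles of length $2J+3$:
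$$O_j:\ (u_j,s),\ (v_{j,1},t),\ (v_{j-1,1},s),\ (v_{j,2},t),\ \dots,\ (v_{j,J},t),\ (v_{j-1,J},s),\ (u''_j,t),\ (u'_j,r).$$
Call the remaining edges of $H$ *special*. They are the edges $(v,s)(v,t)$ for $v\in W$, and $(u,t)(v,s)$ for the arcs $uv$ inside $W$.

**Claim 5.1.** *For unit weights, $\tau^*=\kappa^*+c_0=J+\frac32M$ and $\tau^\circ=\tau=J+2M$.*

**Proof.** We have $c_0=-J(M-1)$. The cycles $O_j$ give $\kappa^*=M(2J+3)/2$, so $\tau^*\le\kappa^*+c_0=J+\frac32M$.

For the reverse inequality, send flow $\frac12$ along every arc, from each $u_j$ to $v_{j,1}$, and from each $v_{j-1,J}$ to $u''_j$. This gives an $s$–$t$ flow of value $J+M/2$. Add the terminal paths $\{u_j,u'_j\}$ and $\{u'_j,u''_j\}$ with value $\frac12$ each. The result is a fractional packing of value $J+\frac32M$ with load 1 at every vertex.

Let $y\in Q^1$ satisfy (5). By (2), a neighbor of a terminal has no positive coordinate for another terminal, so $x^{z(y)}=x^y$. Odd-feasibility on the cycles $O_j$ gives $x^y(V)\ge M(J+2)+c_0=J+2M$. The separator $N(s)\cup N(r)$ attains this bound. ■

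Put $\zeta=\frac1{4M}$, $\delta=\zeta/M$ and $h_j=\frac12+j\zeta$. Call a set $Z\subseteq L_0\cup\dots\cup L_{M-1}$ *closed* if it contains $L_0$, and contains the tail of every arc whose head it contains. For such a set, define $z^Z$ on the cycle $O_j$ by
$$z_{(v,s)}=h_j+\delta[v\in Z]\quad(v\in L_{j-1}),\qquad z_{(v,t)}=1-h_j-\delta[v\in Z]\quad(v\in L_j),$$
$$z_{(u_j,s)}=h_j+\delta,\qquad z_{(u'_j,r)}=h_j,\qquad z_{(u''_j,t)}=1-h_j.$$
All these values lie in $[0,1]$. For an arc $uv$, the edge $(u,s)(v,t)$ has slack $\delta([u\in Z]-[v\in Z])\ge0$. The other edges of $O_j$ also have nonnegative slack, and every special edge has slack at least $\zeta$. So $z^Z$ is a fractional cover.

The vector $x^{z^Z}$ does not depend on $Z$. Call it $x^*$. It satisfies
$$x^*(V)=\tau^*+\delta(J+M)+\zeta\,\frac{M(M+1)}2\le\tau^*+M.\tag{10}$$

**Claim 5.2.** *For every odd cycle $O$ of $H$, there is a closed set $Z$ such that $O$ has total slack at least $M/16$ under $z^Z$.*

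**Proof.** If $O$ has at least $M^2/4$ special edges, any closed set will do. Assume that it has fewer.

Deleting the nodes of one column makes $H$ bipartite. To see this, color $(v,s)$ with 0 and $(v,t)$ with 1 in the earlier columns, and reverse these colors in the later columns. Color the nodes of $u_j,u'_j,u''_j$ with $0,1,0$. Hence $O$ meets every column.

Split the columns into $M^2$ blocks of $2M$ consecutive columns. A special edge touches at most two blocks. So at least $M^2/2$ blocks are *clean*, meaning that no special edge of $O$ touches them. In a clean block, each node of $O$ uses both its edges in the cycle $O_j$ containing it. Thus, for some $j$ depending on the block, $O$ contains the whole part of $O_j$ in that block.

In each clean block, fix such a $j$ and mark the vertices $v_{j-1,i}$ in its last $M$ columns. Let $Z$ be the smallest closed set containing all marked vertices. An arc advances by at most one column, so all ancestors of a marked vertex lie in its own block. Consequently, each marked vertex $v_{j-1,i}$ has $v_{j,i}\notin Z$, and the edge $(v_{j-1,i},s)(v_{j,i},t)$ of $O$ has slack $\delta$. The total slack is at least $\delta\cdot M\cdot M^2/2=M/8$. ■

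Let $R=M/256$. For an arbitrary integer weight vector $w\ge0$, let $\tau(w)$ be the minimum weight of a separator. Let $\mu(w)=\kappa^*+c_0$ be the minimum of $wx^z$ over the fractional covers $z$. Note that $wx^*\ge\mu(w)$. If $\kappa=\kappa^*$ for these weights, use Lemma 3.1(a). Otherwise, use Lemma 5.2 and Claim 5.2. We obtain
$$\tau(w)\le\mu(w)\qquad\text{or}\qquad wx^*\ge\mu(w)+R.\tag{11}$$

For an integer $0\le\rho\le R$, let $K_\rho$ be the set of $x\in[0,1]^V$ such that
$$x\ge(1-\rho/R)\,x^z+(\rho/R)\,x^*$$
for some fractional cover $z$. The minimum of $wx$ over $K_\rho$ is
$$\Phi_\rho(w)=\mu(w)+\frac\rho R\big(wx^*-\mu(w)\big).$$

We prove by induction that $K_\rho\subseteq Q^{(\rho)}$. For $\rho=0$, this follows from Lemma 3.1(a). Let $1\le\rho\le R$, and let $\pi x\ge\beta$ be valid for $Q^{(\rho-1)}$, with $\pi$ integer. Let $w$ be the positive part of $\pi$, and $\pi^-$ the sum of its negative entries.

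The sets $K_\rho$, $K_{\rho-1}$ and the set of separators are all closed under raising coordinates to 1. Hence the minimum of $\pi x$ over $K_\rho$ is $\pi^-+\Phi_\rho(w)$. Since $Q^{(\rho-1)}$ contains $K_{\rho-1}$ and all separators, we also have
$$\beta\le\pi^-+\Phi_{\rho-1}(w)\qquad\text{and}\qquad\lceil\beta\rceil\le\pi^-+\tau(w).$$
In the first case of (11), $\tau(w)\le\Phi_\rho(w)$. In the second, $\Phi_{\rho-1}(w)+1\le\Phi_\rho(w)$. In both cases $\lceil\beta\rceil\le\pi^-+\Phi_\rho(w)$, so the cut is valid for $K_\rho$. This completes the induction.

For unit weights and $\rho\le R$, Claim 5.1 and (10) now give
$$\min\{x(V):x\in Q^{(\rho)}\}\le\tau^*+\rho M/R=\tau^*+256\rho.$$
For $\rho>R$, this bound exceeds $\tau$ and holds trivially. ■

## 6. Conclusion

We have shown that, up to a constant factor, the gap of the MTVSP can be approximated as well as that of vertex cover, whatever the number of terminals. This gives a randomized $O(\sqrt{\log n})$-approximation of the gap. It also gives a worst-case comparison of the two formulations of [7]. The double index formulation with one tractable family of cuts always closes a fraction $\Omega(1/\log n)$ of the gap. The natural formulation may need polynomially many rounds of Chvátal–Gomory cuts to do as much.

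Several questions remain. We do not know the best constant in Theorem 3.1, or whether the exponent $1/4$ arising from Theorem 5.2 can be increased. It would also be interesting to decide whether inequalities (5) close a constant fraction of the gap in planar graphs, and to test them in a Branch-and-Cut algorithm.
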